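# A Sharp Accuracy Threshold and the Minimax Sample Size for Path-Based Two-Sample Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Path-based two-sample tests fit one denoiser to each population and compare their losses on held-out data. English et al. (2026) proved that these tests are consistent when each denoiser converges under both populations and suitable moments are bounded. We determine how accurate the denoisers have to be. After a bounded transformation of the scores, the type II error decays exponentially as soon as the average error of the two models, each measured on its own population only, falls below an explicit threshold. For the Jeffreys weighting, this threshold is the Jensen–Shannon divergence accumulated along the path. It is sharp for every pair of distributions, and no moments are required. If it is cleared by a margin $\gamma$, the minimax number of held-out observations is, up to universal constants,
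$$\frac{\log(1/\delta)}{\gamma}\left(1+\frac{\Lambda\,\big(d+\log(\Lambda/\gamma)\big)}{K}\right).$$
Here $\delta$ bounds both error probabilities, $d$ is the dimension, $\Lambda$ is the logarithmic range of noise levels, and $K$ is the number of non-adaptive evaluations of each network per observation. A permutation test attains this rate.

## 1 Introduction

Diffusion models and stochastic interpolants [2] describe a distribution through the denoisers of its Gaussian corruptions. English et al. [1] turned this description into a two-sample test. They train a denoiser, or a velocity field, on each population, score every held-out observation by the difference of the two losses, and calibrate the difference of mean scores by permutation. The test has the correct level however the networks were trained.

Much less is known about its power. The consistency result of [1, Section 3.7] concerns a fixed alternative and gives no rate. It assumes second moments for the data and for the scores, and it requires four estimation errors to vanish. Two of these are *cross errors*, which measure each network on the population it was not trained on. Training does not control them.

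We start from a simple obstruction. If both networks equal the denoiser of the pooled population, every score is zero. The error of this pooled denoiser is therefore a level of accuracy at which no power can be guaranteed. Our main theorem shows that any smaller error suffices. The reason is that no field can beat the pooled denoiser on pooled data, even in the sense of an exponential moment. Two models that jointly beat it must therefore reveal the group label through their losses.

We make the following contributions, and compare them with earlier work in Section 5: **(i)** we prove a finite-sample power bound with a sharp accuracy threshold, for arbitrary distributions and for all four variants of [1] (Sections 3.4 and 3.5); **(ii)** we remove the cross errors and the moment assumption on the data from the consistency result for the original, untransformed test (Section 3.6); **(iii)** we show that accurate models need, up to constants, no more held-out data than a test that knows both distributions (Section 4.1); and **(iv)** we determine the minimax held-out sample size jointly in $\gamma,\delta,d,\Lambda$ and $K$ (Section 4.3).

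## 2 Preliminaries

### 2.1 Gaussian Channels

The interpolant of [1] corrupts an observation $\omega\in\mathbb R^d$ to $a_s\omega+\sigma_s z$, where $z\sim\mathcal N(0,\mathbb I_d)$, $a_s=\sin^2(\pi s)$, $\sigma_s^2=\frac12-2s^2$, and $s$ lies in a compact subinterval of $(0,\frac12)$. We divide by $a_s$ and index the path by the signal-to-noise ratio $v=a_s^2/\sigma_s^2$:
$$\omega_v=\omega+z/\sqrt v,\qquad v\in\mathcal I=[v_0,v_1],\qquad \Lambda=\log(v_1/v_0).$$

For any probability law $\rho$, the function $\mathcal Z(v,y)=\int e^{x\cdot y-v|x|^2/2}\rho(\mathrm dx)$ is smooth and positive for $v>0$. The *denoiser* $\eta(v,y)=(\nabla\log\mathcal Z)(v,vy)$ is the posterior mean of $\omega\sim\rho$ given $\omega_v=y$. Even if $\rho$ has no moments, the residual satisfies
$$e:=\omega-\eta(v,\omega_v)=\frac{\mathbb E[z\mid\omega_v]-z}{\sqrt v},\qquad \mathbb E[e\mid\omega_v]=0,\qquad \mathbb E|e|^2\le\frac dv. \tag{1}$$

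In proofs we couple the noise levels through $Y_v=v\omega+\mathsf B_v$, where $\mathsf B$ is a Brownian motion independent of $\omega$. Given $\omega$, the variable $Y_v/v$ has the law of $\omega_v$. The conditional law of $\omega$ given $(Y_u)_{u\le v}$ depends only on $Y_v$. Since $\partial_v\mathcal Z+\frac12\nabla^2\mathcal Z=0$, Itô's formula gives
$$\mathrm d\log\mathcal Z(v,Y_v)=\eta\cdot\mathrm dY_v-\tfrac12|\eta|^2\,\mathrm dv, \tag{2}$$
whatever the law of $\omega$. Along this process, fields are evaluated at $(v,Y_v/v)$.

### 2.2 Path-Based Two-Sample Testing

Let $\rho_0,\rho_1$ be arbitrary laws on $\mathbb R^d$, with denoisers $\eta^0,\eta^1$. Write $\zeta_v^\ell$ for the density of $\omega_v$, and $\mathbb E_\ell$ for expectation, when $\omega\sim\rho_\ell$. We test $\mathcal H_0\colon\rho_0=\rho_1$ against $\mathcal H_1\colon\rho_0\ne\rho_1$.

Under $\mathcal H_1$, the continuous functions $\eta^0(v,\cdot)$ and $\eta^1(v,\cdot)$ differ for every $v$. This is the path invariance of [1], and it needs no moments. Indeed, $\eta^\ell=y+v^{-1}\nabla\log\zeta_v^\ell$ determines $\zeta_v^\ell$, which determines $\rho_\ell$ through characteristic functions.

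A *field* is a measurable map $f\colon\mathcal I\times\mathbb R^d\to\mathbb R^d$. Fix a weight $w$ and a sampling density $\mu$, both positive and continuous on $\mathcal I$. Each observation receives its own independent draws $v_k\sim\mu$ and $z_k\sim\mathcal N(0,\mathbb I_d)$, for $k\le K$. The loss of a field and the score of two fitted fields $f_0,f_1$ are
$$\mathcal L(f)=\frac1K\sum_{k=1}^K\frac{w(v_k)}{\mu(v_k)}\big|\omega-f(v_k,\omega+z_k/\sqrt{v_k})\big|^2,\qquad \widehat\Phi=\mathcal L(f_1)-\mathcal L(f_0).$$

This covers the four variants of [1]. With $\lambda_s=a_s'-a_s\sigma_s'/\sigma_s>0$, a fitted velocity $\widehat u_s$ defines the denoiser $(\widehat u_s(x)-\sigma_s'x/\sigma_s)/\lambda_s$, whose loss multiplied by $\lambda_s^2$ is the velocity loss. Since $v'(s)=2\lambda_sa_s/\sigma_s^2$, both Jeffreys weights become $w\equiv\frac12$.

The error of a field on population $\ell$ is
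$$\operatorname{err}_\ell(f)=\int_{\mathcal I}w(v)\,\mathbb E_\ell\big|(f-\eta^\ell)(v,\omega_v)\big|^2\,\mathrm dv.$$
By (1) and orthogonality,
$$\mathbb E_\ell\mathcal L(f)=\mathbb E_\ell\mathcal L(\eta^\ell)+\operatorname{err}_\ell(f),\qquad \mathbb E_\ell\mathcal L(\eta^\ell)<\infty. \tag{3}$$
We make assumptions only on the *own-channel error*
$$\mathcal E=\tfrac12\operatorname{err}_0(f_0)+\tfrac12\operatorname{err}_1(f_1).$$
The cross errors $\operatorname{err}_0(f_1)$ and $\operatorname{err}_1(f_0)$ may be infinite.

The held-out samples are i.i.d. from $\rho_0$ and $\rho_1$, have sizes $n_0$ and $n_1$, and are independent of each other and of training. Unless stated otherwise, we condition on training and treat the fields as fixed. Put $n_*=n_0n_1/(n_0+n_1)$.

Given a score for each observation, let $T$ be the mean in group 0 minus the mean in group 1. Let $T^{(1)},\dots,T^{(R)}$ be its values under independent uniform relabellings, where $R\ge1/\kappa-1$. The one-sided test rejects, written $\Delta=1$, when
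$$1+\#\{r:T^{(r)}\ge T\}\le\kappa(R+1).$$
The two-sided test of [1] compares absolute values instead. Both have level $\kappa$ by exchangeability [1, Section 3.6]. Failure to reject requires at least $\lfloor\kappa(R+1)\rfloor$ exceedances. As in [3], Markov's inequality therefore gives
$$\mathbb P[\Delta=0]\le\frac2\kappa\,\mathbb P[T^{(1)}\ge T], \tag{4}$$
and likewise with absolute values for the two-sided test.

## 3 Power from Own-Channel Accuracy

### 3.1 The Pooling Gap

Let $\bar\eta$ be the denoiser of $\bar\rho=(\rho_0+\rho_1)/2$. Define the *pooling gap* and the *margin* by
$$I_w=\tfrac12\operatorname{err}_0(\bar\eta)+\tfrac12\operatorname{err}_1(\bar\eta),\qquad \Gamma=I_w-\mathcal E.$$
If $L$ is a fair label and $\omega\sim\rho_L$, then (3) gives
$$\Gamma=\mathbb E\big[\mathcal L(\bar\eta)-\mathcal L(f_L)\big]. \tag{5}$$
We write $\mathrm{JS}(\rho_0,\rho_1)=\frac12\mathrm{KL}(\rho_0\|\bar\rho)+\frac12\mathrm{KL}(\rho_1\|\bar\rho)$. The identity below is a form of the I-MMSE and mismatched-estimation relations [6, 7]. We include a proof because we assume no moments.

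**Lemma 1 (Pooling gap).** *The gap $I_w$ is finite, and it is positive exactly under $\mathcal H_1$. For $w\equiv\frac12$,*
$$I_w=\mathrm{JS}(\zeta^0_{v_1},\zeta^1_{v_1})-\mathrm{JS}(\zeta^0_{v_0},\zeta^1_{v_0}),$$
*which tends to $\mathrm{JS}(\rho_0,\rho_1)$ as $v_0\downarrow0$ and $v_1\uparrow\infty$.*

*Proof.* Finiteness follows from (3) and from (1) applied to $\bar\rho$. Positivity follows from path invariance.

For the identity, let $g=\eta^L-\bar\eta$. Subtracting (2) for $\bar\rho$ from (2) for $\rho_L$ gives
$$\mathrm d\log\frac{2\zeta_v^L}{\zeta_v^0+\zeta_v^1}(Y_v/v)=g\cdot\mathrm d\mathsf B_v+\Big(g\cdot(\omega-\eta^L)+\tfrac12|g|^2\Big)\mathrm dv.$$
By (1) and orthogonality, $\mathbb E|g|^2\le d/v$ and $\mathbb E[g\cdot(\omega-\eta^L)]=0$. Integrating and taking expectations proves the identity.

As $v\downarrow0$, both laws of $\sqrt v\,\omega+z$ converge in total variation to that of $z$, so their divergence tends to zero. The limit as $v\uparrow\infty$ follows from data processing and weak lower semicontinuity. ∎

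### 3.2 Exponential Inequalities for the Denoising Loss

Throughout this subsection, $\omega$ has an arbitrary law $\rho$, with denoiser $\eta$ and residual $e$. The first lemma recasts the variational likelihood bound for diffusion models [8, 9]. We write $\mathbb E_z$ for expectation over the latent alone.

**Lemma 2 (Integrated loss).** *For every bounded field $h$,*
$$\mathbb E\exp\left(\int_{\mathcal I}\mathbb E_z\Big[e\cdot h(v,\omega_v)-\tfrac12|h(v,\omega_v)|^2\Big]\mathrm dv\right)\le1.$$

*Proof.* We apply Jensen's inequality to a stochastic exponential. The process
$$N_v=Y_v-Y_{v_0}-\int_{v_0}^v\eta\,\mathrm du=\mathsf B_v-\mathsf B_{v_0}+\int_{v_0}^ve\,\mathrm du$$
is a continuous martingale in the filtration of $Y$, by (1) and sufficiency of $Y_v$. Its quadratic variation is $(v-v_0)\mathbb I_d$. Hence $\mathbb E\exp(X)\le1$ for
$$X=\int h\cdot\mathrm dN-\tfrac12\int|h|^2\mathrm dv=\int h\cdot\mathrm d\mathsf B+\int\big(e\cdot h-\tfrac12|h|^2\big)\mathrm dv.$$
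Given $\omega$, the integral against $\mathsf B$ has mean zero. The exponent in the statement is therefore $\mathbb E[X\mid\omega]$, and the conditional Jensen inequality completes the proof. ∎

The test uses only $K$ draws, and the fitted fields may be arbitrarily large. We now show that an exponential inequality survives, with an explicit constant that depends on neither the law nor the field. For a slack $\varepsilon>0$, set
$$A=2\max_{\mathcal I}w,\quad B=\max_{v\in\mathcal I}\frac{w(v)}{v\mu(v)},\quad D=12d+32\log\Big(1+\frac{48B}{\varepsilon}\Big),\quad \beta=\frac1{A+9BD/K}. \tag{6}$$
For the Jeffreys weight and $\mu(v)=1/(\Lambda v)$, we have $A=1$ and $B=\Lambda/2$.

**Lemma 3 (Monte Carlo loss).** *There is a random variable $P\ge0$ with $\mathbb EP\le\varepsilon$ such that every field $f$ satisfies*
$$\mathbb E\exp\big(\beta[\mathcal L(\eta)-\mathcal L(f)-P]\big)\le1.$$

*Proof.* We truncate the residual, average over the draws, and apply Lemma 2. Put $r=\sqrt{D/v}$, $\tilde e=e\mathbf 1\{|e|\le r\}$ and $b=|e|^2\mathbf 1\{|e|>r\}$. A subscript $k$ denotes evaluation at the $k$th draw. Define $P=P_1+P_2$ by
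$$P_1=\frac2K\sum_k\frac{w(v_k)}{\mu(v_k)}b_k,\qquad P_2=2\int_{\mathcal I}w\,\mathbb E_z[b]\,\mathrm dv.$$

To bound its mean, let $Q=v|e|^2\le2|z|^2+2|\mathbb E[z\mid\omega_v]|^2$. The Cauchy–Schwarz and Jensen inequalities give $\mathbb E\exp(Q/16)\le\mathbb E\exp(|z|^2/4)=2^{d/2}$. Moreover, $Q\mathbf 1\{Q>D\}\le12\exp(Q/16-D/32)$ and $\int w/v\,\mathrm dv\le B$. Thus
$$\mathbb EP\le48B\,2^{d/2}\exp(-D/32)\le\varepsilon.$$

Let $g$ be the projection of $f-\eta$ onto the centred ball of radius $r$. Then
$$|e|^2-|\omega-f|^2\le2\tilde e\cdot g-|g|^2+2b. \tag{7}$$
If $|e|\le r$, this holds because projection does not increase the distance to $e$. If $|e|>r$, the left side is at most $b$ and the right side is at least $b$.

Set $U=(w/\mu)(2\tilde e\cdot g-|g|^2)$. By (7), $\mathcal L(\eta)-\mathcal L(f)-P_1\le K^{-1}\sum_kU_k$. Also,
$$U\le BD,\qquad U^2\le9BD\,(w/\mu)|g|^2.$$
Given $\omega$, the $U_k$ are i.i.d., and $\beta U_k/K\le1$. Using $\exp(u)\le1+u+u^2$ for $u\le1$, and then $\beta-9BD\beta^2/K=A\beta^2$, we obtain
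$$\log\mathbb E\Big[\exp\Big(\frac\beta K\sum_kU_k\Big)\Bigm|\omega\Big]\le\int_{\mathcal I}w\,\mathbb E_z\big[2\beta\,\tilde e\cdot g-A\beta^2|g|^2\big]\mathrm dv.$$
Finally, $\tilde e\cdot g\le e\cdot g+b$ and $2w\le A$. With the bounded field $h=2\beta wg$, the right side is therefore at most
$$\beta P_2+\int_{\mathcal I}\mathbb E_z\big[e\cdot h-\tfrac12|h|^2\big]\mathrm dv.$$
Since $P_2$ is a function of $\omega$, Lemma 2 proves the claim. ∎

### 3.3 Permutation Calibration

**Lemma 4 (Power of a bounded score).** *Suppose a score $W\in(-1,1)$ satisfies*
$$\tfrac12\mathbb E_0\log(1+W)+\tfrac12\mathbb E_1\log(1-W)\ge a>0.$$
*Then the one-sided test based on $W$ has $\mathbb P[\Delta=0]\le(2/\kappa)\exp(-2n_*a/3)$.*

*Proof.* We condition on one relabelling. If it exchanges $k$ observations from each group, then
$$T-T^{(1)}=\frac1{n_*}\sum_{i=1}^k(W_i^0-W_i^1), \tag{8}$$
where the $W_i^\ell$ are independent scores from population $\ell$.

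On $(-1,1)$ we have $e^{-u/2}\le1-\frac12\log(1+u)$. Indeed, the right side minus the left vanishes at zero, and its derivative has the sign of $1+u-e^{u/2}$, which is the sign of $u$. Hence $\mathbb E_0e^{-W/2}\,\mathbb E_1e^{W/2}\le e^{-a}$, and (8) gives $\mathbb P[T^{(1)}\ge T\mid k]\le e^{-ak}$.

The count $k$ is hypergeometric with mean $n_*$. A continuous convex function of a sample sum has no larger mean under sampling without replacement than with replacement [13, Theorem 4]. Therefore $\mathbb Ee^{-ak}\le\exp(-n_*(1-e^{-a}))$. Since $a\le\log2$, we have $1-e^{-a}\ge2a/3$, and (4) concludes the proof. ∎

### 3.4 The Accuracy Threshold

Our test is the one-sided permutation test applied to
$$W=\tanh(\beta\widehat\Phi/2).$$
It uses the same networks and the same evaluations as the test of [1].

**Theorem 5 (Finite-sample power).** *For any laws $\rho_0,\rho_1$, any fields $f_0,f_1$, any $K\ge1$ and any $\varepsilon>0$, this test has level $\kappa$. If $I_w-\mathcal E>\varepsilon$, then*
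$$\boxed{\;\mathbb P[\Delta=0]\le\frac2\kappa\exp\left(-\frac23\cdot\frac{n_*\,(I_w-\mathcal E-\varepsilon)}{A+9BD/K}\right).\;}$$

*Proof.* The level follows from exchangeability. For power, we verify the hypothesis of Lemma 4. Let $L$ be a fair label and $\omega\sim\rho_L$, so that $\omega$ has law $\bar\rho$. By Lemma 3, the variables
$$Z_\ell=\exp\big(\beta[\mathcal L(\bar\eta)-\mathcal L(f_\ell)-P]\big),\qquad\ell\in\{0,1\},$$
have mean at most one. Since $Z_0/Z_1=\exp(\beta\widehat\Phi)$,
$$\log\big(1+(-1)^LW\big)=\log Z_L-\log\frac{Z_0+Z_1}2\ge\log Z_L+1-\frac{Z_0+Z_1}2.$$
By (5), the right side has mean at least $\beta(\Gamma-\varepsilon)$. Lemma 4 applies with this value of $a$. ∎

The slack can be chosen without knowing the margin.

**Corollary 6 (Sharp threshold).** *With $\varepsilon=A/n_*$,*
$$\mathbb P[\Delta=0]\le(4/\kappa)\exp(-2n_*\beta\Gamma/3).$$
*For a fixed alternative, the test is therefore consistent as $n_0,n_1\to\infty$ whenever $\mathbb P[\mathcal E\le b]\to1$ for some $b<I_w$. This holds even for $K=1$. For every alternative, there are fields with $\mathcal E=I_w$ for which the test never rejects.*

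*Proof.* We have $n_*\beta\varepsilon\le1$ and $e^{2/3}<2$. The bound thus follows from Theorem 5 if $\Gamma>\varepsilon$, and it exceeds one otherwise. Consistency follows because $D=O(\log n_*)$, so that $n_*\beta\to\infty$. For the last claim, take $f_0=f_1=\bar\eta$. ∎

### 3.5 Unequal Accuracy

One model may be much better trained than the other. The same argument identifies every pair of error budgets that guarantees power.

**Proposition 7 (Exact accuracy region).** *Fix $\rho_0,\rho_1$, $K$ and budgets $b_0,b_1\ge0$. The following are equivalent:*

**(i)** *no single field $f$ satisfies both $\operatorname{err}_0(f)\le b_0$ and $\operatorname{err}_1(f)\le b_1$;*

**(ii)** *for some transformation of $\widehat\Phi$ and some $c>0$, the one-sided test has $\mathbb P[\Delta=0]\le(2/\kappa)e^{-cn_*}$ for all sample sizes and all fields with $\operatorname{err}_\ell(f_\ell)\le b_\ell$, $\ell\in\{0,1\}$.*

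*Proof.* If (i) fails, taking $f_0=f_1=f$ makes all scores equal, so (ii) fails.

Assume (i), and let $\eta^{(\theta)}$ be the denoiser of $\theta\rho_0+(1-\theta)\rho_1$, which is pointwise continuous in $\theta\in[0,1]$. The two sets $\{\theta:\operatorname{err}_\ell(\eta^{(\theta)})\le b_\ell\}$ are closed by Fatou's lemma and disjoint by (i). They contain $1$ and $0$, respectively. Some $\theta\in(0,1)$ therefore lies in neither. With $\theta_0=\theta$ and $\theta_1=1-\theta$,
$$\gamma:=\sum_\ell\theta_\ell\big(\operatorname{err}_\ell(\eta^{(\theta)})-b_\ell\big)\in(0,\infty).$$

Repeat the proof of Theorem 5 with $\mathbb P[L=\ell]=\theta_\ell$, reference denoiser $\eta^{(\theta)}$ and $\varepsilon=\gamma/2$. Put $\bar Z=\theta_0Z_0+\theta_1Z_1$ and $W=\theta_0Z_0/\bar Z-\theta_0\in(-1,1)$, which is a function of $\widehat\Phi$. Then $1+(-1)^\ell W/\theta_\ell=Z_\ell/\bar Z$. Concavity gives $\log(1+u)\ge\theta_\ell\log(1+u/\theta_\ell)$, so
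$$\sum_\ell\mathbb E_\ell\log\big(1+(-1)^\ell W\big)\ge\mathbb E\log(Z_L/\bar Z)\ge\beta\gamma/2.$$
Lemma 4 yields (ii). ∎

The transformation in (ii) may depend on the populations, whereas that of Corollary 6 does not.

### 3.6 Consistency of the Untransformed Test

We next strengthen the consistency result of [1] without changing the statistic. In this subsection, probabilities include training.

**Proposition 8 (Consistency without cross errors).** *Fix $\rho_0\ne\rho_1$ and $K$. Suppose $n_0,n_1\to\infty$ and $\mathcal E\to0$ in probability. Then the one-sided test based on $\widehat\Phi$ is consistent. So is the two-sided test of [1], provided that either $n_0=n_1$ or, as assumed there, the conditional second moments of the scores are bounded in probability.*

*Proof.* We bound the scores from one side only. Consider a deterministic sequence of fields with $\mathcal E\to0$, and let $\omega\sim\rho_0$. Path invariance and (3) give $\mathbb E_0\mathcal L(\eta^1)>\mathbb E_0\mathcal L(\eta^0)$. Hence, for some finite $C$, the integrable variable
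$$V=\min\{\mathcal L(\eta^1),C\}-\mathcal L(\eta^0)$$
has positive mean.

By (1) and the Cauchy–Schwarz inequality, $\mathcal L(f_0)\to\mathcal L(\eta^0)$ in $L^1$. Also, $f_1\to\eta^1$ in measure under $w\zeta_v^1\,\mathrm dv\,\mathrm dy$. The same then holds under the finite, absolutely continuous measure $\mu\zeta_v^0\,\mathrm dv\,\mathrm dy$. By bounded convergence,
$$\widehat\Phi\ge\min\{\mathcal L(f_1),C\}-\mathcal L(f_0)\longrightarrow V\quad\text{in }L^1.$$

The law of large numbers for $V$ and Markov's inequality now give a constant $c>0$ with the following property. The mean of $k$ scores from $\rho_0$ exceeds $c$ with probability tending to one whenever $k\to\infty$ and $\mathcal E\to0$. Symmetrically, after decreasing $c$, the mean of $k$ scores from $\rho_1$ falls below $-c$. Since the sequence of fields was arbitrary, these statements extend to random fields with $\mathcal E\to0$ in probability.

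The exchange count in (8) tends to infinity in probability, so $\mathbb P[T^{(1)}\ge T]\to0$. With (4), this proves the one-sided claim.

If $n_0=n_1$, then $-T^{(1)}$ is the statistic of the complementary relabelling, which is also uniform. Thus $\mathbb P[|T^{(1)}|\ge|T|]\le2\mathbb P[T^{(1)}\ge T]\to0$.

Suppose instead that the second moments are bounded in probability. Given the scores, $T^{(1)}$ has mean zero and variance equal to their pooled sample variance divided by $n_*$. Hence $T^{(1)}\to0$ in probability, while $\mathbb P[T>2c]\to1$. ∎

The remaining accuracy assumption can always be met. We regularise the empirical denoiser, as is customary in empirical Bayes estimation [19].

**Corollary 9 (Universal consistency).** *Given training points $x_1,\dots,x_m$ from one population, put $u_i=\sqrt v(y-x_i)$ and*
$$f(v,y)=y-\frac1{\sqrt v}\,\frac{\widehat G}{\widehat F+m^{-1/8}},\qquad \widehat F=\frac1m\sum_ie^{-|u_i|^2/2},\qquad \widehat G=\frac1m\sum_iu_ie^{-|u_i|^2/2}.$$
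*With one such field per population, $\mathcal E\to0$ in probability as the training sizes grow, for all $\rho_0,\rho_1$. The one-sided tests above, and the balanced test of [1], are then consistent against every alternative.*

*Proof.* Let $F,G$ be the means of $\widehat F,\widehat G$, and let $t=m^{-1/8}$. The population denoiser is $y-G/(\sqrt vF)$. The summands have norm at most one, so
$$\Big|\frac{\widehat G}{\widehat F+t}-\frac G{F+t}\Big|\le\frac{|\widehat G-G|+|\widehat F-F|}{t^2}.$$
The right side has mean square at most $4m^{-1/2}$, uniformly in $(v,y)$. The bias $|G/(F+t)-G/F|$ tends to zero pointwise. It is dominated by $|G/F|=|\mathbb E[z\mid\omega_v=y]|$, whose mean square is at most $d$. Thus $\mathbb E[\mathcal E]\to0$. ∎

## 4 Optimality

In this section $w\equiv\frac12$ and $n_0=n_1=n$, and our test uses $\mu(v)=1/(\Lambda v)$.

### 4.1 Comparison with an Oracle

**Corollary 10 (Oracle sample size).** *Let $0<\mathrm{JS}=\mathrm{JS}(\rho_0,\rho_1)\le\frac14$, and suppose $\Gamma\ge\mathrm{JS}/2$. With $\varepsilon=\mathrm{JS}/4$ and $K\ge9\Lambda D/2$, our test has power at least $1-\delta$ once*
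$$n\ge\frac{24}{\mathrm{JS}}\log\frac2{\kappa\delta}.$$
*Every level-$\kappa$ test with this power, even one designed for this pair, needs $n\ge\frac1{6\,\mathrm{JS}}\log\frac1{2(\kappa+\delta)}$.*

*Proof.* The upper bound is Theorem 5 with $\beta\ge\frac12$. The lower bound is the classical two-point argument. Write $\mathrm d\rho_\ell=(1+(-1)^\ell u)\,\mathrm d\bar\rho$. Then $\mathrm{JS}\ge\frac12\int u^2\mathrm d\bar\rho$, so the Hellinger affinity $\int\sqrt{1-u^2}\,\mathrm d\bar\rho$ is at least $1-2\,\mathrm{JS}\ge e^{-3\,\mathrm{JS}}$. The two errors of any test sum to at least half the squared affinity of the sample laws. Comparing $(\rho_0,\rho_0)$ with $(\rho_0,\rho_1)$ gives $\kappa+\delta\ge\frac12e^{-6n\,\mathrm{JS}}$. ∎

### 4.2 Thin Layers of Evidence

To show that the term $BD/K$ is necessary, we place all the evidence in regions that a noise draw rarely visits.

Let $\mathcal X\subset\mathbb R^d\setminus\{0\}$ be a finite non-empty set with
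$$|x-x'|\ge|x|/2\quad\text{for all distinct }x,x'\in\mathcal X. \tag{9}$$
For $0<p\le2^{-10}$, put
$$q=p/|\mathcal X|,\qquad M=\log(1/q),\qquad \nu=(1-p)\delta_0+q\sum_{x\in\mathcal X}\delta_x.$$
Let $m$ be the denoiser of $\nu$, and let $\pi_x(v,y)$ be the posterior probability of the atom $x$. For $x\in\mathcal X$, define
$$V_x=\Big[\frac M{2|x|^2},\frac{64M}{|x|^2}\Big],\qquad \mathcal A_x=\big\{(v,y):v\in V_x,\ \tfrac14\le\pi_x\le\tfrac34\big\},\qquad G_x=\pi_x\,(x-m)\mathbf 1_{\mathcal A_x}.$$

**Lemma 11 (Thin layers).** *There is a universal $c_1>0$ such that, for every $x\in\mathcal X$:*

**(i)** *for every $z\in\mathbb R^d$, the set $\{\log v:(v,x+z/\sqrt v)\in\mathcal A_x\}$ has Lebesgue measure at most $180/M$;*

**(ii)** $\displaystyle\int_{V_x}\mathbb E_z\big[(G_x\cdot(x-m))(v,x+z/\sqrt v)\big]\mathrm dv\ge c_1$.

*Proof.* Both parts use the posterior odds against $x$ at $y=x+z/\sqrt v$. With $x'$ ranging over the other atoms of $\nu$, including zero, these are
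$$O=\frac{1-\pi_x}{\pi_x}=\sum_{x'\ne x}\frac{\nu(\{x'\})}q\,e^{E_{x'}},\qquad E_{x'}=\sqrt v\,z\cdot(x'-x)-\frac v2|x'-x|^2.$$

For (i), the interval $V_x$ has logarithmic length $\log128<5$, so we may assume $M\ge36$. Suppose $v\in V_x$ and $O\le3$. Since $\nu(\{x'\})\ge q$, every $E_{x'}$ is at most $\log3$, and (9) gives
$$\frac{\mathrm dE_{x'}}{\mathrm d\log v}=\frac{E_{x'}}2-\frac v4|x'-x|^2\le\frac{\log3}2-\frac M{32}\le-\frac M{64}.$$
The derivative of $\log O$ is a weighted average of these derivatives. Thus, once $O\le3$ within $V_x$, the function $\log O$ keeps decreasing at rate at least $M/64$. It remains in $[-\log3,\log3]$ for logarithmic time at most $128\log3/M\le180/M$.

For (ii), let $z$ be standard Gaussian. At the left end of $V_x$, keeping only $x'=0$ gives
$$\mathbb E\pi_x\le2q\,\mathbb Ee^{-E_0}=2qe^{v|x|^2}=2\sqrt q,$$
so $\mathbb P[\pi_x>\frac14]\le\frac14$. At the right end, subadditivity of the square root gives
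$$\mathbb E\sqrt O\le\sum_{x'\ne x}\frac{\nu(\{x'\})}q\,e^{-v|x'-x|^2/8}\le\frac{e^{-2M}}q=q,$$
so $\mathbb P[\pi_x<\frac34]\le\frac14$.

Fix a $C^2$ function $\Psi\colon[0,1]\to[0,1]$ equal to zero on $[0,\frac14]$ and to one on $[\frac34,1]$. Then $\mathbb E\Psi(\pi_x)$ increases by at least $\frac12$ across $V_x$. Along $Y_v=vx+\mathsf B_v$, formula (2) gives
$$\mathrm d\pi_x=\pi_x(x-m)\cdot\mathrm d\mathsf B_v+\pi_x|x-m|^2\mathrm dv.$$
The drift of $\Psi(\pi_x)$ is $(\Psi'+\frac12\pi_x\Psi'')\pi_x|x-m|^2$. On $V_x$, this is at most $C_\Psi\,G_x\cdot(x-m)$, where $C_\Psi=\max(|\Psi'|+|\Psi''|)$. All coefficients are bounded, so taking expectations proves (ii) with $c_1=1/(2C_\Psi)$. ∎

### 4.3 The Minimax Held-Out Sample Size

A *$K$-query test* draws, for each held-out observation $\omega$, an independent copy of a design $(v_k,z_k)_{k\le K}\in(\mathcal I\times\mathbb R^d)^K$. The design may have any law, but it is independent of the data and the fields. The test observes both fields at the points $(v_k,\omega+z_k/\sqrt{v_k})$. Its decision is any randomised function of the labelled held-out data, the designs and these outputs. This class contains the tests of [1], and it also allows fixed grids and noise shared across levels.

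Let $n^\star$ be the least $n$ for which some $K$-query test meets two requirements. It rejects with probability at most $\delta$ whenever $\rho_0=\rho_1$, for all fields. It rejects with probability at least $1-\delta$ for all laws and fields with $\Gamma\ge\gamma$.

**Theorem 12 (Minimax sample size).** *There is a universal $\gamma_0>0$ such that, for all $d,K\ge1$, $\Lambda\ge10$, $0<\gamma\le\gamma_0$ and $0<\delta\le\frac14$,*
$$n^\star\asymp\frac{\log(1/\delta)}\gamma\left(1+\frac{\Lambda\,\big(d+\log(\Lambda/\gamma)\big)}K\right),$$
*with universal implied constants. The test of Theorem 5 with $\varepsilon=\gamma/2$ and $\kappa=\delta$ attains this rate.*

*Proof.* By Theorem 5, $n\ge6(\beta\gamma)^{-1}\log(2/\delta^2)$ suffices, which gives the upper bound. For the lower bound, fix a test that meets both requirements with sample size $n$. We spread thin layers over all noise scales and attach random signs to them. Set $p=4\gamma/c_1$, and choose $\gamma_0\le1$ so that $p\le2^{-10}$.

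*Step 1: atoms.* Let $\mathcal C$ be a maximal 1-separated subset of $\{c:1\le|c|\le2\}$. Unit balls about its points cover this shell, so $|\mathcal C|\ge2^d-1$. Put $J=\lfloor(\Lambda-\log512)/\log16\rfloor$, which is at least $\max(1,\Lambda/12)$. For $u\in[0,1]$, let
$$\mathcal X=\{r4^{-j}c:0\le j<J,\ c\in\mathcal C\},\qquad r^2=\frac M{8v_016^u},\qquad M=\log\frac{|\mathcal C|J}p.$$
Condition (9) holds within a scale by separation. It holds across scales because the norms then differ by a factor of at least two. Moreover, $M\ge d\log2$ and $M\ge\log(\Lambda/(12p))$, so
$$M\gtrsim d+\log(\Lambda/\gamma). \tag{10}$$
For an atom at scale $j$, we have $V_x\subset\mathcal U_j:=[16^jv_0,\,512\cdot16^{j+1}v_0]\subset\mathcal I$. Each $v$ lies in at most four of the $\mathcal U_j$.

*Step 2: hits are rare.* Let $X\sim\nu$ be independent of the design. Call $X$ *hit* if $X\ne0$ and $(v_k,X+z_k/\sqrt{v_k})\in\mathcal A_X$ for some $k$.

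For fixed $(j,c,z)$ and $x=r4^{-j}c$, whether $(v,x+z/\sqrt v)\in\mathcal A_x$ depends on $(v,r)$ only through $vr^2$. By Lemma 11(i), for each $v$ this occurs on a set of $u$ of measure at most $180/(M\log16)\le65/M$, and only if $v\in\mathcal U_j$. Sum over atoms and queries, and average over $u$. This shows that we can fix $u$ for which the hit probability is at most
$$\alpha:=p\min\{1,\,260K/(JM)\}. \tag{11}$$

*Step 3: random signs.* For $\xi\in\{\pm1\}^{\mathcal X}$, put $\xi_0=0$ and $G^\xi=\sum_x\xi_xG_x$. With fields evaluated at $(v,X+z/\sqrt v)$ for standard Gaussian $z$, define
$$\gamma(\xi)=\frac12\int_{\mathcal I}\mathbb E\big[2\xi_X\,G^\xi\cdot(X-m)-|G^\xi|^2\big]\mathrm dv=\gamma(-\xi).$$
Set $G_0=0$. Conditioning on the noisy observation gives $\mathbb E[G_X\cdot(X-m)]=\mathbb E\sum_x|G_x|^2$. For independent uniform signs, Lemma 11(ii) therefore yields
$$\mathbb E_\xi\gamma(\xi)=\frac12\int_{\mathcal I}\mathbb E[G_X\cdot(X-m)]\,\mathrm dv\ge\frac{c_1p}2=2\gamma. \tag{12}$$

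*Step 4: populations and fields.* Take centres $t_i=(iS,0,\dots,0)$ for $i\in\{\pm1,\dots,\pm N\}$, with $S$ large. Draw independent uniform sign vectors $\xi^1,\dots,\xi^N$, and put $\xi^{-i}=-\xi^i$. Define
$$\rho_\ell(\{t_i+x\})=\frac{(1+(-1)^\ell\xi^i_x)\,\nu(\{x\})}{2N},\qquad f_\ell(v,y)=t_i+\big(m+(-1)^\ell G^{\xi^i}\big)(v,y-t_i).$$
In the second formula, $t_i$ is the centre nearest to $y$. The pairing of signs makes each $\rho_\ell$ a probability law. The pooled law $\bar\rho$ is that of $t_I+X$, with $I$ uniform and independent of $X\sim\nu$. It does not depend on the signs, and $\mathbb E[(-1)^L\mid I,X]=\xi^I_X$.

We bound the margin through (5). The risk of $\bar\eta$ is at least the risk of $m$ under $\nu$, since the latter is the optimal risk when $I$ is revealed. The nearest centre differs from $t_I$ with probability exponentially small in $S^2$, uniformly on $\mathcal I$, while the squared loss of $f_L$ is $O(N^2S^2)$. Consequently, for fixed $N$ and fixed signs,
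$$\liminf_{S\to\infty}\Gamma\ge\frac1N\sum_{i=1}^N\gamma(\xi^i).$$
By (12) and the law of large numbers, $\mathbb P_\xi[\Gamma<\gamma]=o(1)$. Here and below, $o(1)$ refers to $S\to\infty$ followed by $N\to\infty$.

*Step 5: indistinguishability.* Under $\mathbb Q_1$, draw the signs and sample the two groups from $\rho_0$ and $\rho_1$. Under $\mathbb Q_0$, draw the signs and use the same fields, but sample both groups from $\bar\rho$. Then
$$\mathbb Q_0[\Delta=1]\le\delta,\qquad \mathbb Q_1[\Delta=0]\le\delta+o(1).$$
Write observation $j$ as $t_{I_j}+X_j$, with group label $\ell_j$. The likelihood ratio is
$$\frac{\mathrm d\mathbb Q_1}{\mathrm d\mathbb Q_0}=\prod_{j=1}^{2n}\big(1+(-1)^{\ell_j}\xi^{I_j}_{X_j}\big).$$

Let $F$ be the event that the $|I_j|$ are distinct, every query is nearest to the centre of its own observation, and no $X_j$ is hit. This event depends only on the data and the designs, and $\mathbb Q_0[F]\ge(1-\alpha)^{2n}-o(1)$.

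On $F$, no network output involves any of the signs $\xi^{I_j}_{X_j}$ with $X_j\ne0$. Indeed, $G_{X_j}$ vanishes at the queries of observation $j$, and all other queries use other sign vectors. Under $\mathbb Q_0$, these signs are independent and uniform given the data, the designs and the remaining signs. Averaging over them replaces the likelihood ratio by one. Hence
$$\delta+o(1)\ge\mathbb Q_1[\Delta=0,F]=\mathbb Q_0[\Delta=0,F]\ge(1-\alpha)^{2n}-\delta-o(1).$$
It follows that $2\delta\ge e^{-4n\alpha}$, so $n\ge\log(1/\delta)/(8\alpha)$. Substituting (10), (11) and $J\ge\Lambda/12$ proves the lower bound. ∎

## 5 Related Work

**Two-sample tests from generative paths:** The score, its validity under permutation and the path invariance are due to English et al. [1], whose consistency result we strengthen. The zero-flow test [4] is consistent when its learned witness is positively aligned with the population field, and its power is described by a Gaussian approximation. English, Fukumizu and Suzuki [3] compare mirrored empirical marginals through their Jensen–Shannon divergence and obtain minimax rates over Sobolev classes. Nothing is learned in their test, so the divergence is their statistic, whereas here it is the tolerable model error. Moushegian et al. [5] study error exponents when both scores are known.

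**Classifiers and robust tests:** A softmax of denoising losses is the posterior used by diffusion classifiers [11, 12], and our score $W$ is a tempered, centred version of it. The link between cross-entropy and the Jensen–Shannon divergence is familiar from adversarial training [23]. Classifier-based tests have been analysed through e-values [16] and through minimax rates [18]. Bounded transformations of a likelihood ratio give tests that tolerate a constant relative Hellinger error [14, 15], and the oracle sample size of Section 4.1 is classical; see [17]. The robust tests evaluate two densities. Theorem 5 uses finitely many outputs of arbitrary vector fields, which need not be the denoisers of any law.

**Exponential inequalities:** Lemmas 1 and 2 adapt known information identities and variational bounds [6–9]. In the terminology of van Erven et al. [10], Lemma 3 is an approximate central condition. Its content is that the Monte Carlo denoising loss satisfies such a condition for every law and every field.

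**Query lower bounds:** Diffusion models can settle features within narrow windows of noise levels [21], and Xun and Price [20] prove a dimension-dependent query lower bound for sampling. Our construction combines the narrow-window idea with the random-sign method of Ingster [22] to bound the sample size of a test.

## 6 Discussion and Limitations

Two denoisers yield a powerful test as soon as they are, on average, more accurate on their own populations than the pooled denoiser. The margin by which they clear this threshold determines the minimax held-out sample size.

**Training cost:** Our sample sizes count held-out observations for given fields. The threshold is sharp as a guarantee based on own-channel errors, but particular models may have power above it, for instance when they share most of their error. We do not claim minimax separation rates for training and testing together.

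**Number of draws:** By Theorem 12, a number of draws of order $\Lambda(d+\log(\Lambda/\gamma))$ is necessary and sufficient to reach the dimension-free sample size $\log(1/\delta)/\gamma$ in the worst case. The hard instances are atomic, and regular populations may need far fewer draws. The lower bound does not cover designs chosen from the data or from earlier network outputs.

**Constants:** We have not optimised the constants in (6), and we report no experiments. Any value of $\beta$ selected on the training split preserves the level.

## References

[1] E. English, W.-C. Lai, Y. Yang, K. Fukumizu, T. Suzuki and C. Lippert. Two-sample testing via path-based inference. arXiv:2610.05684, 2026.

[2] M. Albergo, N. M. Boffi and E. Vanden-Eijnden. Stochastic interpolants: a unifying framework for flows and diffusions. *JMLR*, 2025.

[3] E. English, K. Fukumizu and T. Suzuki. Two-sample testing via generative processes. arXiv:2610.08277, 2026.

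[4] Y. Wang, L. Wang, S. Liu and T. Suzuki. Zero-flow two-sample tests. arXiv:2607.21542, 2026.

[5] S. Moushegian, T. Banerjee and V. Tarokh. Diffusion-based hypothesis testing and change-point detection. arXiv:2506.16089, 2025.

[6] D. Guo, S. Shamai and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.

[7] S. Verdú. Mismatched estimation and relative entropy. *IEEE Trans. Inf. Theory*, 2010.

[8] Y. Song, C. Durkan, I. Murray and S. Ermon. Maximum likelihood training of score-based diffusion models. *NeurIPS*, 2021.

[9] D. P. Kingma, T. Salimans, B. Poole and J. Ho. Variational diffusion models. *NeurIPS*, 2021.

[10] T. van Erven, P. Grünwald, N. Mehta, M. Reid and R. Williamson. Fast rates in statistical and online learning. *JMLR*, 2015.

[11] A. C. Li, M. Prabhudesai, S. Duggal, E. Brown and D. Pathak. Your diffusion model is secretly a zero-shot classifier. arXiv:2303.16203, 2023.

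[12] K. Clark and P. Jaini. Text-to-image diffusion models are zero-shot classifiers. arXiv:2303.15233, 2023.

[13] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

[14] Y. Baraud. Estimator selection with respect to Hellinger-type risks. *Probab. Theory Relat. Fields*, 2011.

[15] A. T. Suresh. Robust hypothesis testing and distribution estimation in Hellinger distance. arXiv:2011.01848, 2020.

[16] T. Pandeva, T. Bakker, C. A. Naesseth and P. Forré. E-valuating classifier two-sample tests. arXiv:2210.13027, 2022.

[17] A. Pensia, V. Jog and P.-L. Loh. The sample complexity of simple binary hypothesis testing. arXiv:2403.16981, 2024.

[18] P. R. Gerber, Y. Han and Y. Polyanskiy. Minimax optimal testing by classification. arXiv:2306.11085, 2023.

[19] W. Jiang and C.-H. Zhang. General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.*, 2009.

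[20] Z. Xun and E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.

[21] M. Li and S. Chen. Critical windows: non-asymptotic theory for feature emergence in diffusion models. *ICML*, 2024.

[22] Yu. I. Ingster. Asymptotically minimax hypothesis testing for nonparametric alternatives I–III. *Math. Methods Statist.*, 1993.

[23] I. Goodfellow et al. Generative adversarial nets. *NeurIPS*, 2014.
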